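\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gc}{\gamma_{\rm c}}
\newcommand{\eps}{\varepsilon}

\title{Shortest paths from a linear network on median graphs:\\ an inverse-square-logarithm law for the gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A linear recurrent network wired like a graph computes the matrix $(\I-\gamma\A)^{-1}$, and an agent can navigate by stepping to the neighbor with the largest goal signal. The general guarantee that this yields shortest paths requires a gain $\gamma$ exponentially small in the diameter $d$. We prove that on every finite median graph, meaning the graph of a CAT(0) cube complex, it is enough that
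$$\frac{\gamma}{\gc}+\eps\;\le\;\frac{1}{320\,q\,\lceil\log_2 d\rceil^{2}} .$$
Here $\gc$ is the critical gain, $q$ is the dimension of the complex, and $\eps$ bounds an arbitrary mismatch among the synapses. For each $q\ge3$ and large $d$, the bound is optimal up to an absolute constant, even without mismatch. The curvature assumption is also necessary in the following sense. Subdivide any fixed finite connected complex of lattice cubes finely enough. Then, for mismatch and gain of suitable order $1/\log^2 d$, navigation is exact for all admissible synapses if and only if the complex is CAT(0). Finally, in planar grid mazes without holes and without mismatch, every $\gamma\le1/7$ gives shortest paths, whatever the size of the maze.
\end{abstract}

\section{Introduction} \label{sec:intro}

An animal or a robot that knows a map still has to decide which way to go. Jing and Meister~\citep{jing} showed that a very simple circuit can supply that decision. It has one linear unit for each node of a graph and one synapse for each edge. The logarithm of its response, which they call the R-distance, approaches the graph distance as the gain $\gamma$ of the units goes to zero. This circuit is the core of the ``endotaxis'' model of navigation~\citep{endotaxis}.

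How small must the gain be? The general sufficient condition in~\citep{jing} is exponentially small in the diameter $d$. If the distances themselves are to come out right, an exponentially small gain is also necessary, already on a square grid. Yet the simulations in~\citep{jing} show that on grids an agent descending the R-distance picks correct steps at far larger gains, approaching the critical gain $\gc$ where the network becomes unstable. This \emph{local correctness} is the property that navigation needs, but at such gains it was proved only for trees. The explanation proposed for grids is that neighboring nodes have similar numbers of shortest paths to the goal. That leaves the matter open. Those numbers can differ by a factor of order $d$, and once $\gamma d$ is large the longer walks can outweigh the shortest ones by an exponential factor.

We trace the phenomenon to nonpositive curvature. Our setting is the class of median graphs. It contains trees, rectangular grids of any dimension, planar grid mazes without holes, the graphs of partially completed tasks under precedence constraints, and the configuration graphs of certain robots~\citep{bandelt,abrams,ardila}. On all finite median graphs, local correctness holds up to a gain of order $\gc/(q\log^2d)$, where $q$ is the dimension. It also survives any mismatch of order $1/(q\log^2 d)$ among the synapses (Theorem~\ref{thm:main}).

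After fixing the model we prove this sufficient condition. We then show that its dependence on both $q$ and $d$ is optimal for $q\ge3$ and large $d$ (Theorem~\ref{thm:sharp}), and that among finely subdivided lattice complexes such robustness occurs only in the CAT(0) case (Theorem~\ref{thm:iff}). Last, we turn to planar mazes with exact synapses, where the logarithm disappears (Theorem~\ref{thm:maze}).

\section{The circuit and its graphs} \label{sec:network}

\subsection{Gain, mismatch and local correctness}

All graphs are simple, connected, undirected and of bounded degree. They are finite in the theorems, but may be infinite in the lemmas and in Proposition~\ref{prop:first}. We write $\A$ for the adjacency matrix, $D_{ij}$ for the distance, $S_{ij}$ for the number of shortest paths, and $\Delta$ for an upper bound on the degrees. With $\|\A\|$ the spectral norm, put
$$\gc=1/\|\A\|,\qquad \beta=\gamma/\gc<1 .$$

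A synaptic matrix $\mathbf X$ has \textbf{gain} $\gamma>0$ and \textbf{mismatch} $\eps\ge0$ if
\begin{equation}
e^{-\eps}\gamma A_{ij}\le X_{ij}\le\gamma A_{ij}\qquad\text{for all } i,j. \label{eq:mismatch}
\end{equation}
It need not be symmetric. The case $\eps=0$ of \emph{exact synapses} is the circuit of~\citep{jing}. The network computes
$$\mathbf Y=(\I-\mathbf X)^{-1},$$
and the R-distance is $R_{ij}=\log_\gamma Y_{ij}$. Let the weight of a walk be the product of $X_{ij}$ over its steps $j\to i$. Then $Y_{ij}$ is the total weight of the walks from $j$ to $i$.

Fix a goal $g$ and call $u(x)=Y_{gx}$ the \emph{signal} at $x$. Greedy descent on the R-distance moves to a neighbor with the largest signal. The R-distance is \textbf{locally correct} if, for all $x\ne g$, every such neighbor of $x$ is closer to $g$ than $x$ is.

For $x\neq g$ we have $u(x)=\sum_y u(y)X_{yx}$. Draw a walk from $x$ to $g$ with probability proportional to its weight, and call it the \emph{random route}. Its first step goes to $y$ with probability
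\begin{equation}
P(x\to y)=X_{yx}\,u(y)/u(x). \label{eq:step}
\end{equation}
We will also use two immediate bounds:
\begin{equation}
u(y)\le \frac{e^{\eps}}{\gamma}\,u(x)\quad\text{for } y\sim x,
\qquad\quad
\max_{y\sim x}u(y)\ge\frac{u(x)}{\gamma\Delta}\quad\text{for } x\ne g. \label{eq:neighbor}
\end{equation}

\subsection{Median graphs}

A graph is \textbf{median} if for any three nodes there is exactly one node, their median, that lies on a shortest path between each two of them. These are exactly the graphs of CAT(0) cube complexes~\citep{chepoi}. The \textbf{dimension} $q$ is the largest dimension of a hypercube in the graph. We need the following standard facts~\citep{mulder,bandelt}.

\begin{enumerate}
\item[(M1)] The edges are partitioned into \emph{cuts}. Each cut is a matching whose removal leaves two components, and each of its edges joins the two. The distance between two nodes is the number of cuts that separate them. The median of three nodes lies on the majority side of every cut.
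\item[(M2)] The neighbors of $x$ that are closer to $g$ span a hypercube with $x$. So there are at most $q$ of them.
\item[(M3)] Cartesian products of median graphs are median. So is the result of gluing two median graphs along a subgraph that is convex in both.
\end{enumerate}

By (M1), every step leads either toward $g$ or away from it. Also, two nodes have at most two common neighbors, because three common neighbors would have both nodes as medians.

\section{A sufficient condition for the gain} \label{sec:sufficient}

\begin{theorem} \label{thm:main}
Consider a finite median graph with dimension $q$ and diameter $d\ge2$, and any synapses with gain $\gamma$ and mismatch $\eps$. If
\begin{equation}
\frac{\gamma}{\gc}+\eps\le\frac{1}{320\,q\,\lceil\log_2d\rceil^2}, \label{eq:main}
\end{equation}
then the R-distance is locally correct. Moreover, at every $x\ne g$ the best neighbor has more than twice the signal of any neighbor that is farther from $g$ than $x$ is.
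\end{theorem}

The proof follows the random route backward through the scales $d,d/2,d/4,\dots$ and asks what fraction of its displacement points away from the goal. At the largest scale that fraction is zero. Two lemmas will show that it grows only a little from one scale to the next.

\subsection{Walks and their shadows}

Consider a walk from $x$ to $z$, and let $n=D_{zx}$. A step is \emph{essential} if it is the first crossing of one of the $n$ cuts that separate $x$ from $z$. All other steps are \emph{surplus}, and $r$ denotes their number.

\begin{lemma} \label{lem:shadow}
In a median graph, there is a unique shortest path $v_0,\dots,v_n$ from $x$ to $z$ that crosses the cuts in the same order as the essential steps. We call it the \emph{shadow} of the walk. Any node that the walk occupies after exactly $t$ essential steps is within distance $r$ of $v_t$. For every shortest path $\pi$ from $x$ to $z$ and every $0<s<1/\beta$,
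\begin{equation}
\sum_{\text{\rm walks with shadow }\pi}\gamma^{n+r}s^{r}\;\le\;\gamma^n(1-s\beta)^{-n-1}. \label{eq:fiber}
\end{equation}
\end{lemma}

\begin{proof}
Let the walk be $w_0,w_1,\dots$. Put $p_0=x$, and let $p_i$ be the median of $p_{i-1}$, $w_i$ and $z$. By the majority rule, a cut separates $x$ from $p_i$ exactly when it separates $x$ from $z$ and the walk has crossed it by time $i$. So $p_i$ moves by one edge at each essential step and stays put otherwise. This traces the shadow. It is unique because cuts are matchings.

The cuts separating $x$ from $w_i$ are those crossed an odd number of times. After $t$ essential steps, this set differs from the first $t$ cuts of the shadow in at most $r$ elements. By (M1), $w_i$ is within distance $r$ of $v_t$.

Let $\mathbf P_t$ be the adjacency matrix of the $t$-th cut of $\pi$, and put $\mathbf T=\sum_{i\ge0}(s\gamma\A)^i$. Splitting each walk at its essential steps bounds the sum in Eqn~\ref{eq:fiber} by
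$$\gamma^n\,[\mathbf T\mathbf P_n\mathbf T\cdots\mathbf T\mathbf P_1\mathbf T]_{zx}.$$
A matching has $\|\mathbf P_t\|=1$, and $\|\mathbf T\|\le(1-s\beta)^{-1}$.
\end{proof}

Taking $s=1$ and summing over $\pi$ gives
\begin{equation}
Y_{zx}\le S_{zx}\,\gamma^n(1-\beta)^{-n-1},\qquad n=D_{zx}. \label{eq:upper}
\end{equation}

\subsection{Needless cuts tend to come late}

Fix the start $x$ and the goal $g$. Call a cut \emph{needless} if it does not separate $x$ from $g$. For $z\ne x$ define
$$f(z)=\text{fraction of the cuts separating $x$ from $z$ that are needless}.$$

\begin{lemma} \label{lem:late}
In a median graph, choose a shortest path from $x$ to $z$ uniformly at random. Let $Z$ count the needless cuts among its first $m$ steps, where $m\le n=D_{zx}$. Then for $\theta\ge0$,
\begin{equation}
\E\,e^{\theta Z}\le\exp\!\big(m\,f(z)\,(e^\theta-1)\big). \label{eq:late}
\end{equation}
\end{lemma}

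\begin{proof}
Give each path a pattern $\sigma\in\{0,1\}^n$, with $\sigma_t=1$ if step $t$ crosses a needless cut. A shortest path crosses no cut twice, so $\sigma_t=1$ exactly when step $t$ leads away from $g$. Every pattern has $nf(z)$ ones. Let $N(\sigma)$ be the number of paths with pattern $\sigma$.

Suppose two consecutive steps $a\to v\to b$ have pattern $10$. Then $D_{ab}=2$ and $D_{ga}=D_{gb}$. So the median $v'$ of $a,b,g$ is a common neighbor of $a$ and $b$, and is closer to $g$ than they are. Replacing $v$ by $v'$ gives a shortest path from $x$ to $z$ in which these two steps have pattern $01$. The replacement is injective, since $v$ and $v'$ are the only common neighbors of $a$ and $b$. Hence
\begin{equation}
N(\cdots10\cdots)\le N(\cdots01\cdots). \label{eq:swap}
\end{equation}
By repetition, exchanging a one with any later zero does not decrease $N$.

Let $\bar N(i)$ be the average of $N$ over the patterns with $nf(z)$ ones, of which $i$ lie in the first $m$ places. Suppose both $i$ and $i+1$ are possible values. Take a uniform pattern with value $i+1$, and exchange a random one among the first $m$ places with a random zero among the others. The result is a uniform pattern with value $i$. Therefore $\bar N(i+1)\le\bar N(i)$.

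So the law of $Z$ arises from its law under uniformly random patterns by reweighting with a nonincreasing function. Such a reweighting cannot increase the mean of $e^{\theta Z}$. In a uniformly random pattern, any $i$ given places all hold ones with probability at most $f(z)^i$. Expanding $e^{\theta Z}=\prod_{t\le m}(1+(e^\theta-1)\sigma_t)$ then bounds its mean by $(1+(e^\theta-1)f(z))^m$.
\end{proof}

\subsection{From the largest scale to the first step}

\begin{proposition} \label{prop:first}
In a median graph with mismatch $\eps$ and $\beta\le1/15$, suppose $1\le D_{gx}\le2^k$ for an integer $k\ge1$. Then the first step of the random route from $x$ leads away from $g$ with probability at most $80k^2(\beta+\eps)$.
\end{proposition}

\begin{proof}
Put $n_j=\min(2^j,D_{gx})$ for $0\le j\le k$. For $j<k$, let $\omega_j$ be the random route stopped when it first reaches distance $n_j$ from $x$. Let $\omega_k$ be the whole route, and let $z_j$ be the endpoint of $\omega_j$. Then $f(z_k)=f(g)=0$, and the probability we seek is $\E f(z_0)$.

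Fix $j\ge1$ and write $m=n_{j-1}$, $n=n_j$, so that $m\le n\le2m$. Condition on $z_j=z$. The law of $\omega_j$ is then proportional to weight, on a set of walks from $x$ to $z$ that includes every shortest path. The normalizing constant is therefore at least $S_{zx}\gamma^ne^{-\eps n}$.

Let $r$ count the surplus steps of $\omega_j$, and let $Z$ count the needless cuts among the first $m$ steps of its shadow. By Lemma~\ref{lem:shadow}, $z_{j-1}$ lies within distance $r$ of some shadow node $v_t$, and so $t\le m+r$. At most $Z+r$ needless cuts separate $x$ from $v_t$. Hence
$$m f(z_{j-1})\le Z+2r .$$

Set $\theta=1/k$ and group the walks by their shadows. Eqn~\ref{eq:fiber} with $s=e^{2\theta}$, followed by Eqn~\ref{eq:late}, gives
$$\E\big[e^{\theta m f(z_{j-1})}\,\big|\,z_j=z\big]\le e^{\eps n}\,(1-e^{2\theta}\beta)^{-n-1}\exp\!\big(m f(z)(e^\theta-1)\big).$$
Here $e^{2\theta}\beta\le1/2$, so $-\log(1-e^{2\theta}\beta)\le15\beta$. Also $n+1\le3m$ and $e^\theta-1\le\theta+\theta^2$. Apply Jensen's inequality, divide by $\theta m$, and average over $z$:
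\begin{equation}
\E f(z_{j-1})\le\Big(1+\frac1k\Big)\E f(z_j)+k\,(45\beta+2\eps). \label{eq:recursion}
\end{equation}
Iterating from $j=k$ down to $j=1$ yields $\E f(z_0)\le(e-1)k^2(45\beta+2\eps)\le80k^2(\beta+\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k=\lceil\log_2d\rceil$. By Proposition~\ref{prop:first}, the steps away from $g$ have total probability at most $1/(4q)$. By (M2), some step $x\to y'$ toward $g$ has probability at least $3/(4q)$. For any step $x\to y$ away from $g$, Eqns~\ref{eq:mismatch} and~\ref{eq:step} now give $u(y')\ge3e^{-\eps}u(y)>2u(y)$.
\end{proof}

Because the mismatch is arbitrary, the theorem also covers the resolvent of the Laplacian.

\begin{corollary} \label{cor:laplace}
Let $\mathbf L=\operatorname{diag}(\deg)-\A$ be the Laplacian of a graph as in Theorem~\ref{thm:main}. If $0<t\le1/(640\,q\Delta\lceil\log_2d\rceil^2)$, then greedy ascent on $x\mapsto[(\I+t\mathbf L)^{-1}]_{gx}$ follows a shortest path to $g$.
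\end{corollary}

\begin{proof}
This function is a positive multiple of the signal for the synapses $X_{yx}=tA_{yx}/(1+t\deg x)$. They have gain $t$ and mismatch $t\Delta$, and $\beta\le t\Delta$.
\end{proof}

\section{Limits on the gain} \label{sec:limits}

\subsection{An upper bound from refraction}

In Eqn~\ref{eq:recursion} a small error enters at every scale. These errors really can add up.

\begin{theorem} \label{thm:sharp}
There is an absolute constant $C$ with the following property. For every $q\ge3$ and every $d\ge d_0(q)$, there is a median graph of dimension $q$, diameter at most $d$ and degrees at most $Cq^2$, on which the R-distance with exact synapses fails to be locally correct at some gain
$$\gamma\le\frac{C\,\gc}{q\log^2d}.$$
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

The construction resembles an optical fiber. Along a thin track in a large grid we attach extra nodes, which offer a walk more ways to make surplus steps. A walk on the track gains a factor $e^{\kappa}$ per unit length, with $\kappa$ of order $\beta$. A bend through a small angle costs a loss quadratic in the angle, so the track can turn by about $\sqrt\kappa$ at each scale without losing the signal. Over $\log d$ scales it turns by $\sqrt\kappa\log d$. Once that angle reaches order $1/\sqrt q$, the strongest signal arrives from a wrong direction.

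\subsection{The role of curvature}

Now fix the shape of an environment and increase the resolution of the map. A \textbf{lattice complex} $K$ is a finite connected union of closed cells, of any dimensions, of the unit cubical lattice in $\mathbb R^\ell$. We exclude a single point. Let $K_n$ be the graph formed by the lattice nodes and edges contained in the dilated set $nK$.

By Gromov's criterion~\citep{gromov}, $K$ is CAT(0) exactly when it is simply connected and satisfies the \emph{corner condition}: any edges at a node that pairwise span squares of $K$ together span a cell of $K$. The floor and two adjacent walls of a room, for instance, violate the corner condition.

\begin{theorem} \label{thm:iff}
Let $K\subset\mathbb R^\ell$ be a lattice complex, let $c=1/(2000\,\ell)$, and let $n\ge n_0(K)$. Put $\eps=c/(\log_2n)^2$, and fix any gain with
$$e^{-c\eps n}\le\gamma\le c\eps .$$
Then the R-distance on $K_n$ is locally correct for all synapses with gain $\gamma$ and mismatch $\eps$ if and only if $K$ is CAT(0).
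\end{theorem}

\begin{proof}
Put $\Delta=2\ell$, so that $\beta\le\gamma\Delta\le\eps/1000$. If $K$ is CAT(0), then so is $nK$, and $K_n$ is median. Its dimension is at most $\ell$ and its diameter is $O(n)$, so Eqn~\ref{eq:main} holds for large $n$. For the converse there are two cases.

\textbf{Case 1: the corner condition fails.} We use exact synapses. Take a minimal set of edges that violates the condition. After a symmetry of the lattice, these are the unit vectors $\mathbf e_1,\dots,\mathbf e_k$ at the origin, with $k\ge3$. Write $(x_1,x_2,x_3)$ for the point $x_1\mathbf e_1+x_2\mathbf e_2+x_3\mathbf e_3+\mathbf e_4+\dots+\mathbf e_k$. For $0\le x_i<n$, it lies in $nK$ exactly when $x_1x_2x_3=0$.

Let $M=8\Delta^2$ and $L=\lfloor(n-1)/M\rfloor$. Take the start $x=(L,1,0)$ and the goal $g=(0,L,ML)$. From $x$, step to $(L,0,0)$. Then take $L$ steps $-\mathbf e_1$ followed by $L$ steps $\mathbf e_2$, and insert $ML$ steps $\mathbf e_3$ anywhere among them. All these walks stay in $K_n$, so
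$$u(x)\ge\gamma^{ML+2L+1}\binom{ML+2L}{2L}.$$

The shortest paths from $x$ to $g$ are monotone in every coordinate. They keep $x_2\ge1$, so they must keep $x_3=0$ until $x_1=0$. If the R-distance is locally correct, greedy descent therefore reaches some $b=(0,s,0)$, with $1\le s\le L$, after $L+s-1$ steps. Eqn~\ref{eq:neighbor} bounds $u(b)$ from below. Eqn~\ref{eq:upper}, applied to the median graph $\Z^\ell\supset K_n$, bounds it from above:
$$\gamma^{ML+L-s+2}\,\Delta^{-2L}\binom{ML+2L}{2L}\le u(b)\le\gamma^{ML+L-s}\binom{ML+L}{L}(1-\gamma\Delta)^{-(M+1)L}.$$
The ratio of the two binomials is $\prod_{i=1}^L\frac{ML+L+i}{L+i}\ge(4\Delta^2)^L$. Once $\gamma$ is below a constant depending on $\ell$, the last factor on the right is at most $2^L$. Local correctness then forces
\begin{equation}
\gamma^2\le2^{-L}. \label{eq:corner}
\end{equation}
This contradicts $\gamma\ge e^{-c\eps n}$ for large $n$.

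\textbf{Case 2: the corner condition holds, but $K$ is not simply connected.} The universal cover of $K$ is CAT(0). The graph of its $n$-fold subdivision is a median graph that covers $K_n$, and we work there. Subdivision replaces each cut by $n$ cuts, so it multiplies distances between the original nodes by $n$.

Consider the smallest distance between two distinct lifts of the same original node. It has the form $2D$ with $D=hn$, where $h$ is an integer depending only on $K$, because closed lattice walks have even length. Choose the goal $g$ so that two of its lifts attain this distance, and let $a$ be an original node midway between them. No lift of $g$ is closer to $a$ than $D$. Call the lifts at distance exactly $D$ \emph{near}, and list them as $g_1,g_2,\dots$. Any two of them are $2D$ apart. The other lifts are \emph{far}, at distance at least $D+n$.

Order the near lifts so that $g_1$ has the largest number $S$ of shortest paths from $a$. Give weight $\gamma$ to the edges of $K_n$ that lie under these paths, and weight $e^{-\eps}\gamma$ to all other edges. Lift these weights to the cover. The walks from $a$ to $g_1$ have total weight at least $S\gamma^D$. The walks to far lifts have total weight at most $2(\gamma\Delta)^{D+n}$, which is at most $\gamma^De^{-n}$ for large $n$.

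Next take a walk from $a$ to $g_2$ with $r$ surplus steps. We claim that its $t$-th essential step has the reduced weight whenever $r<t<D-r$. That step ends at a node $w$ within distance $r$ of the shadow node $v_t$. If it has full weight, then $w=\varphi(v')$ for a deck transformation $\varphi$ and a node $v'$ on a shortest path from $a$ to $g_1$. That path projects to a shortest path of $K_n$, so $D_{av'}\le D_{aw}\le t+r$. Hence $D_{a,\varphi(a)}\le2(t+r)<2D$. It follows that $\varphi$ is the identity and $w=v'$. But then $D_{g_1g_2}\le D+r+(D-t)<2D$, a contradiction.

So at least $D-2r-1$ steps have the reduced weight. By Eqn~\ref{eq:fiber} with $s=e^{2\eps}$, the walks from $a$ to $g_2$ have total weight at most
$$S\gamma^De^{-\eps(D-1)}(1-e^{2\eps}\gamma\Delta)^{-D-1}\le S\gamma^De^{-\eps n/2}.$$

Let $x$ be a neighbor of $a$ that is closer to $g_2$. Start the random route of $K_n$ at the image of $x$, and lift it. By Eqn~\ref{eq:neighbor}, it ends at $g_2$ or at a far lift with probability at most
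$$2\,(e^{\eps}/\gamma)^2e^{-\eps n/2}\longrightarrow0\qquad(n\to\infty).$$
The unique lift of $g$ nearest to $x$ is $g_2$. So a first step toward $g$ in $K_n$ lifts to a step that ends at distance $D-2$ from $g_2$. Such a step leads away from every other near lift $g_i$, since $D_{g_ix}=D+1$. Conditionally on ending at such a $g_i$, Proposition~\ref{prop:first} applies with $k=\lceil\log_2(D+1)\rceil$. In total, the first step leads toward $g$ with probability at most $160c+o(1)$, which is less than $e^{-\eps}/\Delta$. By Eqns~\ref{eq:step} and~\ref{eq:neighbor}, the greedy step has probability at least $e^{-\eps}/\Delta$. So it does not lead toward $g$.
\end{proof}

\begin{example}
Glue three $n\times n$ grids around a corner, as floor and walls, and use exact synapses. By Eqn~\ref{eq:corner}, greedy descent fails at every gain between $2^{-\Omega(n)}$ and a fixed constant. Glue four or five grids around the corner instead. The graph is then median, and every gain below a constant times $1/\log^2n$ works. \qed
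\end{example}

\section{Bounds for the gain on planar mazes} \label{sec:maze}

A \textbf{maze without holes} is a finite connected subgraph of $\Z^2$ whose bounded faces are all unit squares. It may have any arrangement of rooms, corridors and thin walls, but no free-standing obstacle. Here the gain need not depend on the size at all.

\begin{theorem} \label{thm:maze}
On every maze without holes, the R-distance with exact synapses is locally correct for $0<\gamma\le1/7$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:maze}.
\end{proof}

The critical gain of a large grid is close to $1/4$. The constant in Theorem~\ref{thm:maze} cannot be raised that far.

\begin{example}
Fix $2/9<\gamma\le1/4$ and a rectangular grid with $h$ rows. Put $x$ and $g$ in the bottom row, and let their distances from each other and from both ends tend to infinity. Expand the signal in the vertical modes $\sin\frac{\pi k j}{h+1}$, where $j$ is the row. The mode $k=1$ decays most slowly and dominates near $x$. In the limit, a step upward multiplies the signal by $2\cos\frac{\pi}{h+1}$. A step toward $g$ multiplies it by the root $\mu>1$ of
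$$\mu+\frac1\mu=\frac1\gamma-2\cos\frac{\pi}{h+1}.$$
For large $h$ the first factor is the larger one, so the agent steps away from the wall and from the goal. The best constant in Theorem~\ref{thm:maze} thus lies between $1/7$ and $2/9$. \qed
\end{example}

\section{Discussion}

\subsection{Related work}

The circuit, the notion of local correctness and the numerical observations behind this work are due to Jing and Meister~\citep{jing}. They proved local correctness for $\gamma<1/(\Delta+\Delta^{d-1})$ on general graphs, and for $\gamma<1/\Delta$ on trees. The small-gain limit also appears in Chebotarev's walk distances~\citep{chebotarev} and in the heat method of Crane, Weischedel and Wardetzky~\citep{crane}. The heat method begins with the linear solve in Corollary~\ref{cor:laplace}. We know of no earlier guarantee of shortest paths at subexponential gain that covers all median graphs, or all mazes without holes.

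Greedy descent on other linear signals raises similar questions. Steinerberger~\citep{steinerberger} uses a Laplacian eigenvector, proves optimality on trees, and asks for broader classes of graphs. Laidlaw, Russell and Dragan~\citep{laidlaw} find that acting greedily on the values of a random policy is optimal in many benchmark tasks. A standard way to certify a greedy planner is to bound its value error by half the gap between actions; see~\citep{zhang} for a recent version. That approach does not give Theorem~\ref{thm:main}. On a square grid at the gain allowed there, the error of the R-distance is of order $d/\log\log d$, while the gap is $2$.

Several ingredients are borrowed. The random route is the Boltzmann distribution on walks familiar from randomized shortest paths~\citep{saerens}. Eqn~\ref{eq:swap} is a counting form of the quadrangle condition of metric graph theory~\citep{bandelt}. That a small distortion can accumulate into a large rotation over many scales goes back to John~\citep{john}. The crossing argument in Appendix~\ref{app:maze} is a form of the total positivity of planar walk matrices studied by Fomin~\citep{fomin}.

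\subsection{Applications}

For an analog circuit on a median graph of bounded degree, Theorem~\ref{thm:main} relaxes three requirements. The gain need only fall as $1/\log^2d$. The synapses need only agree to a relative accuracy of the same order. And the comparison between neighbors tolerates relative readout errors of up to one third. The signals then span $O(d\log\log d)$ bits. By comparison, globally correct distances on a square grid require $\gamma<2^{-d/2}$~\citep{jing}, and so a range of $\Omega(d^2)$ bits.

Some limits remain. The signal still decays exponentially with distance, so a fixed floor of additive noise restricts the range of navigation. The constant $320$ has not been optimized. Theorem~\ref{thm:iff} concerns worst-case mismatch on subdivided lattice complexes, and other graphs may do well with exact synapses. We also do not know the optimal gain for general median graphs of dimension two.

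\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:sharp}} \label{app:sharp}

Fix $q\ge3$, put $p=q-2$, and let $J=\lfloor\log_8d\rfloor$. All asymptotic statements refer to $J\to\infty$ with $q$ fixed. Set
$$\kappa=\frac{7200}{qJ^2},\qquad\gamma=\frac{\kappa}{32q},\qquad m=pqJ^4,\qquad L=m^2,\qquad f_j=\frac2q\Big(1-\frac jJ\Big)^2\quad(0\le j\le J).$$
Note that $\kappa m$ has order $J^2$, whereas $\log m$ and $\log(1/\gamma)$ have order $\log J$.

\textbf{The graph.} Call the first coordinate of $\Z^{p+1}$ the height. For $0\le f<1$ let
$$\nu(f)=\Big(f,\frac{1-f}p,\dots,\frac{1-f}p\Big),$$
and let $H(f)$ be the entropy of this probability vector. A \emph{block} of stage $j$ is a lattice box whose diagonal is the integer vector $m\nu(f_j)$. Starting from $x=0$, lay out a chain of blocks, each beginning at the corner where the previous one ends. Call the endpoints of these diagonals \emph{joints}. The stages $0,1,\dots,J$ come in order. Stage $j<J$ has total length $2^jL$, and stage $J$ has total length $(2^JL)^2$.

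The \emph{base} is the box spanned by $x$ and the last joint. The goal $g$ lies directly below the last joint, at height zero. Since $f_J=0$, its distance from that joint is at most $2^JL$. Every upward step in the base leads away from $g$.

Let $F$ be a star with center $o$ and $(32q)^2$ leaves. To each block $B$ attach the product $B\times F$, identifying $B\times\{o\}$ with $B$. By (M3) the resulting graph is median, and the base is convex in it. It has dimension $q$, degrees $O(q^2)$, and diameter at most $8^J\le d$ for large $J$. Its grid edges form a graph of degree at most $2q$, and its other edges form disjoint stars with at most $2(32q)^2$ leaves. So $\|\A\|\le48q$ and $\beta\le1.5\kappa$. The gain therefore has the size claimed, and it remains to show that the R-distance is not locally correct.

Let the \emph{track} consist of all the products $B\times F$, together with $g$. Let $\mathbf Y^0$ be the analog of $\mathbf Y$ for the base alone. Both matrices are symmetric. Splitting walks at their first visit to $b$ gives, for all nodes $a,b,b'$,
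\begin{equation}
Y_{ab}Y_{bb'}\le Y_{bb}Y_{ab'}\le2Y_{ab'}. \label{eq:concat}
\end{equation}
We also use the standard estimate~\citep{cover} for the number $S$ of shortest lattice paths with displacement $n\nu(f)$:
\begin{equation}
(n+1)^{-q}e^{nH(f)}\le S\le e^{nH(f)}. \label{eq:types}
\end{equation}

\textbf{Step 1: the track outweighs the base.} We claim that any two distinct joints $a,b$ at distance $n$ satisfy
\begin{equation}
Y^0_{ab}\le e^{-\kappa n/4}\,Y_{ab}. \label{eq:guide}
\end{equation}
Take a shortest path across one block and interleave it with closed walks from $o$ in $F$. The total weight obtained is
$$\gamma^m\sum_{r\text{ even}}\binom{m+r}{r}(32q\gamma)^r\ge\gamma^m\cosh(\kappa m)\ge\tfrac12\gamma^me^{\kappa m}.$$
Combine the blocks between $a$ and $b$ using Eqns~\ref{eq:concat} and~\ref{eq:types}. Since $4(m+1)^q\le e^{\kappa m/4}$ for large $J$,
$$Y_{ab}\ge\gamma^n\exp\Big(\tfrac34\kappa n+m\sum_BH(f_B)\Big),$$
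where $f_B=f_j$ for a block of stage $j$. Let $\bar f$ be the mean of the $f_B$. In the base, $\gamma$ times the adjacency norm is at most $2q\gamma=\kappa/16$. So Eqns~\ref{eq:upper} and~\ref{eq:types} give
$$Y^0_{ab}\le\gamma^n\exp\big(\tfrac14\kappa n+nH(\bar f)\big).$$

It remains to bound the entropy difference by $\kappa n/4$. Let KL denote binary relative entropy. For any $0<f^*<1$,
\begin{equation}
nH(\bar f)-m\sum_BH(f_B)=m\sum_B{\rm KL}(f_B\|\bar f)\le m\sum_B{\rm KL}(f_B\|f^*)\le m\sum_B\frac{(f_B-f^*)^2}{f^*(1-f^*)}. \label{eq:gap}
\end{equation}
Let $j$ be the last stage that occurs between $a$ and $b$. If $j=0$ the left side vanishes. Otherwise take $f^*=f_{j-1}\le2/3$. A block of stage $j-1-t$, with $t\ge-1$, then contributes at most $6(2|t|+t^2)^2/(qJ^2)$ to the last sum. If such a block occurs with $t\ge1$, then all of stage $j-1$ lies between $a$ and $b$, so stage $j-1-t$ has length at most $2^{-t}n$. Hence Eqn~\ref{eq:gap} is at most
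$$\frac{6n}{qJ^2}\Big(9+\sum_{t\ge1}2^{-t}(2t+t^2)^2\Big)=\frac{1722\,n}{qJ^2}\le\frac{\kappa n}4 .$$
This proves Eqn~\ref{eq:guide}.

\textbf{Step 2: the random route follows stage 0.} Let $a,b$ be base nodes on the track with $D_{xa}<L/2$ and $D_{xb}>L$. Moving an endpoint by one edge changes an entry of $\mathbf Y$ or $\mathbf Y^0$ by a factor of at most $1/\gamma$. Move $a$ and $b$ to joints. This takes at most $2m$ moves, or at most $m+2^JL$ if $b=g$, in which case $D_{ab}\ge(2^JL)^2$. Either way, the number of moves times $\log(1/\gamma)$ is $o(\kappa D_{ab})$. So Eqn~\ref{eq:guide} gives
$$Y^0_{ab}\le e^{-\kappa D_{ab}/8}\,Y_{ab}.$$

Let $\mathcal M$ be the set of track nodes whose distance from $x$ lies in $[L/2,L]$. A walk from $x$ to $g$ that avoids $\mathcal M$ has two consecutive visits to the track at such a pair $a,b$, and stays in the base between them. By Eqn~\ref{eq:concat}, these walks have total weight at most
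$$\sum_{a,b}Y_{xa}Y^0_{ab}Y_{bg}\le4Y_{xg}\,L^q\sum_{n>L/2}(2n+1)^qe^{-\kappa n/8}=o(Y_{xg}).$$
Therefore $Y_{xg}\le2\sum_{b\in\mathcal M}Y_{xb}Y_{bg}$. The size of $\mathcal M$ is polynomial in $J$, and each of its nodes is within $m+1$ of a joint of stage 0. So some joint $z$ of stage 0, at distance $T\in[L/3,L]$ from $x$, satisfies
\begin{equation}
u(x)\le e^{o(L)}\,Y_{xz}\,u(z)\le e^{o(L)}\,S_{xz}\gamma^Tu(z). \label{eq:passes}
\end{equation}
The second inequality uses Eqn~\ref{eq:upper} and $\beta\to0$.

\textbf{Step 3: some greedy step goes upward.} Put $\nu=\nu(f_0)=(2,1,\dots,1)/q$. At a base node other than $g$, let $P_0,\dots,P_p$ be the probabilities (Eqn~\ref{eq:step}) of the steps in the positive coordinate directions, with $P_0$ for the upward step and zero for a missing edge. Suppose the R-distance is locally correct. Then
$$P_0\le\max\Big(P_1,\dots,P_p,\;1-\sum_{i}P_i\Big).$$
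The nonnegative vectors with sum at most one that obey this inequality form a compact set, which does not contain $\nu$. By Cauchy--Schwarz, on this set $\sum_i\sqrt{P_i\nu_i}\le\lambda$ for some $\lambda<1$ depending only on $q$.

Take the product of $\sqrt{P_i\nu_i}$ along each monotone path of length $T$ from $x$. These products sum to at most $\lambda^T$. Along each of the $S_{xz}$ paths that end at $z$, the $P_i$ multiply to $\gamma^Tu(z)/u(x)$ and the $\nu_i$ multiply to $e^{-TH(f_0)}$. Squaring and using Eqn~\ref{eq:types},
$$S_{xz}\gamma^Tu(z)/u(x)\le(T+1)^q\lambda^{2T}.$$
For large $J$ this contradicts Eqn~\ref{eq:passes}. \qed

\subsection{Proof of Theorem~\ref{thm:maze}} \label{app:maze}

Let $x\ne g$, and let $y$ be a neighbor of $x$ that is not closer to $g$. We show that another neighbor has a larger signal. Let $\mu>1$ solve $\mu+1/\mu+2=1/\gamma$, and put
$$\mu'=\mu-\frac1{\mu^2-1}.$$
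For $\gamma\le1/7$ we have $\mu>4.79$.

\textbf{Step 1: reduction to sources on a line.} Choose coordinates with $x=(0,1)$ and $y=(0,2)$. Extend the edge $xy$ to the left and right through square faces as far as possible. This gives a ladder whose rungs join $x_i=(i,1)$ to $(i,2)$. Call the path through the $x_i$ the \emph{rail}. Both ends of the ladder border the outer face, so some simple closed curve crosses the rungs and no other edges. Removing the rungs therefore leaves two components.

Let $G^+$ be the component containing $y$. It does not contain $g$. Otherwise a shortest path from $x$ to $g$ would pass through some $(i,2)$ on the ladder, giving $D_{gx}\ge|i|+1+D_{g,(i,2)}\ge1+D_{gy}$.

Let $G'$ consist of $G^+$, the rungs and the rail. Let $\A'$ be its adjacency matrix, and put $v_s=(\I-\gamma\A')^{-1}\delta_{x_s}$. On $G'$ we have
\begin{equation}
u=\sum_sc_sv_s,\qquad c_s=\mathbf 1\{x_s=g\}+\gamma\sum_{z\sim x_s,\;z\notin G'}u(z)\;\ge\;0. \label{eq:sources}
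\end{equation}
The next two steps show that
\begin{equation}
v_s(x_{-1})\ge\mu'\,v_s(x_0)\qquad\text{for } s<0. \label{eq:rail}
\end{equation}

\textbf{Step 2: a comparison function.} Fix $s<0$. The \emph{slit lattice} is $\Z^2$ without the edges from $(i,0)$ to $(i,1)$ for $s\le i\le0$. It contains $G'$. We construct a positive function $\phi$ that satisfies $\phi(z)=\gamma\sum_{z'\sim z}\phi(z')$ throughout the slit lattice, and has $\phi(x_{-1})\ge\mu'\phi(x_0)$.

Run two independent walks in continuous time. The walk $I_t$ on $\Z$ jumps left at rate $\mu$ and right at rate $1/\mu$. The walk $J_t$ on $\{1,2,\dots\}$ jumps to each neighbor at rate $1$. Kill the pair at rate $1$ while $J_t=1$ and $s\le I_t\le0$. Let $p(i,j)>0$ be the probability of surviving forever from $(i,j)$, and define
$$\phi(i,j)=\phi(i,1-j)=\mu^{-i}p(i,j)\qquad(j\ge1).$$
The first-jump equations for $p$ are exactly the required equations for $\phi$.

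We claim that $p(i,j)\le j\,p(i,1)$. Condition on the path of $I$, and let $T$ be a time after which it never visits $[s,0]$. Conjugate the generator of the killed walk $J$ by the function $j\mapsto j$. This expresses the conditional survival probability as
$$j\;\E_j\Big[\hat J_T^{-1}\exp\int_0^T\mathbf 1\{\hat J_t=1,\ I_t\notin[s,0]\}\,dt\Big],$$
where $\hat J$ jumps from $j$ to $j\pm1$ at rate $(j\pm1)/j$. The quantity in brackets does not increase when the path of $\hat J$ is raised. Two copies of a birth-and-death chain can be coupled so that they stay ordered. So the expectation is nonincreasing in $j$, which proves the claim.

Now start from $(0,1)$, let $\tau$ be the first time that $I=-1$, and set $J=0$ after killing. The claim gives $p(0,1)\le p(-1,1)\,\E J_\tau$. Before $\tau$, the drift of $J$ is $1$ when $J=1$ and $I\ge1$, and is zero otherwise. The mean of $\tau$ is $1/(\mu-1/\mu)$, of which a mean time $1/\mu$ is spent at $I=0$. Hence
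$$\E J_\tau\le1+\frac1{\mu(\mu^2-1)},\qquad\text{and so}\qquad\frac{\phi(x_{-1})}{\phi(x_0)}\ge\frac{\mu}{\E J_\tau}\ge\mu'.$$

\textbf{Step 3: two paths that must cross.} Suppose Eqn~\ref{eq:rail} fails. Then for some $t>0$ the function $\psi=v_s-t\phi$ is positive at $x_0$ and negative at $x_{-1}$. On $G'$,
$$(\I-\gamma\A')\psi=\delta_{x_s}-t\,b,$$
where $b\ge0$ is supported on the nodes that lack one of their slit-lattice edges in $G'$.

Since $4\gamma<1$, the left side is positive at the maximum of $\psi$ on any component of $\{\psi>0\}$. So a path with $\psi>0$ joins $x_0$ to $x_s$, and in particular $s<-1$. Likewise, a path with $\psi<0$ joins $x_{-1}$ to a node $z$ with $b(z)>0$. That node is either a rail node $x_i$ with $i\notin[s,0]$, or a node of $G^+$ on the outer face of the maze.

Join the two ends of the rail by an arc through the outer face. On the sphere, the rail and this arc bound a closed disc that contains $G'$. If $z\in G^+$, extend the negative path through the outer face until it meets the arc. The two paths now join interleaved pairs of boundary points of the disc, so they intersect. This is impossible, and Eqn~\ref{eq:rail} follows.

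\textbf{Step 4: conclusion.} For $s<0$, the equation for $v_s$ at $x_0$ together with Eqn~\ref{eq:rail} gives
$$v_s(y)\le\frac{v_s(x_0)}\gamma-v_s(x_{-1})\le\frac{2+1/\mu+1/(\mu^2-1)}{\mu'}\,v_s(x_{-1})\le0.476\,v_s(x_{-1}).$$
By symmetry, $v_s(y)\le0.476\,v_s(x_1)$ for $s>0$. Counting walks gives $\gamma\,v_0(y)\le\gamma^2/(1-4\gamma)\le1/21$. Insert these bounds in Eqn~\ref{eq:sources}:
$$u(y)\le0.476\sum_{z\sim x,\;z\text{ on the rail}}u(z)+\frac1{21}\sum_{z\sim x,\;z\notin G'}u(z).$$
Apart from $y$, the node $x$ has at most three neighbors, and at most two of them are on the rail. Since $2\cdot0.476+1/21<1$, one of them has a larger signal than $y$. \qed

\end{document}
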